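# How Many Observations Does a Local Quantile Fit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial quantile curve of degree $p$ is fitted by weighted check loss to the $m$ observations in a window. The errors are independent and regular near the quantile, and their tails are unrestricted. We determine how large $m$ must be for the likelihood ratio statistic to have a finite critical value that is valid for all such errors. For an equispaced design, $p\ge4$ and any log-concave kernel, one sum over the leverages bounds the failure probability from both sides, up to constants in the exponent. For the usual kernels the required $m$ is of order $p^2$. No deterministic weights and no design of distinct points bring it below order $p\log p$, and the kernel $(1-u^2)^p$ attains this order. The obstacle comes from the loss: on an equispaced design, a nonconvex sign estimator recovers the central value of the curve with the optimal error $\sqrt{p/m}$ once $m\ge Cp$.

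## 1 Introduction

Conditional quantile curves are commonly estimated by fitting a polynomial in a window, using kernel weights and the check loss of Koenker and Bassett (1978). One attraction of the method is that its theory needs conditions on the errors only near the quantile. Spokoiny, Wang and Härdle (2013), called SWH below, develop a finite sample theory of this kind and use it to choose the window by likelihood ratio tests. Their procedure tests every fit against the one from the smallest window, so the size of that window matters.

SWH give two indications of the right size. Their Theorem 6.1 requires a local sample size $N$ of order at least $p$. They also mention simulations in which the smallest bandwidth had to grow about linearly in $p$. However, $N$ is an inverse leverage and can be far smaller than the number $m$ of observations. For the usual kernels their condition requires $m$ of order at least $p^3$. We ask how far it can be relaxed when, as in SWH, no tail condition is imposed.

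Three lines of work bear on this question. The first gives sufficient conditions for quantile fits, with fixed degree (Guerre and Sabbah, 2012) or growing dimension (He and Shao, 2000; Spokoiny, 2012).

The second concerns breakdown. He et al. (1990) and Ellis and Morgenthaler (1992) tie the breakdown of $L_1$ regression to sets that carry half the $L_1$ norm of a fitted vector. Giloni and Simonoff (2005) examine local fits from this viewpoint. For unweighted polynomials on an interval, the smallest such sets have measure of order $p^{-2}$ (Benyamini, Kroó and Pinkus, 2012). This already suggests our answer for the uniform kernel.

The third line is robust polynomial regression, where the closest work is Kane, Karmalkar and Price (2017). Under random outliers, they show that recovery in the supremum norm takes order $p^2$ uniformly sampled points, or order $p\log p$ points from the Chebyshev law. Their lower bounds concern the whole curve. They do not apply to the central value, which we show needs only order $p$ points.

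For an equispaced design and a fixed, sufficiently high confidence level, we obtain the following orders. Each is necessary and sufficient.

| Task, uniformly over the errors | Order of $m$ |
|---|---|
| Finite critical value, usual kernels | $p^2$ |
| Finite critical value, kernel $(1-u^2)^a$, integer $0\le a\le p$ | $p^2\log(a+2)/(a+1)$ |
| Finite critical value, best deterministic weights | $p\log p$ |
| Bounded error at the centre, best estimator | $p$ |

The second row follows from a criterion that is necessary and sufficient for every log-concave kernel. The lower bound in the third row holds for every design of distinct points. Thus the window size required by SWH can be reduced considerably, but no weighting makes it linear in $p$. These are worst-case statements, and they do not contradict simulations with light-tailed errors.

Section 2 fixes the setting. Section 3 gives the consequences for the SWH procedure and for standard kernels. Section 4 contains the general results, and the Appendix contains the proofs.

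## 2 Local estimation procedure

### 2.1 Quantile regression model

Let $Y_i=f(X_i)+\varepsilon_i$, $i\le n$, with distinct deterministic $X_i$. Fix a level $\tau\in(0,1)$, a point $x$ and a bandwidth $h$, and put $u_i=(X_i-x)/h$. The window consists of the observations $i=1,\dots,m$, which have deterministic weights $w_i\in(0,1]$.

Let $\mathcal P_p$ denote the real polynomials of degree at most $p$, where $1\le p<m$. Throughout, $f(x+hu)=q^*(u)$ for some $q^*\in\mathcal P_p$. This is the setting of Theorem 6.1 in SWH, and the one in which their critical values are tuned. Each result below says which of the following conditions it uses.

- **C.1** The errors are independent. Their distribution functions satisfy $F_i(0)=\tau$ and $|F_i(t)-\tau|\ge \ell|t|$ for $|t|\le\varrho$, where $\ell,\varrho>0$.
- **C.2** The points $u_1,\dots,u_m$ are the intersection of $(-1,1)$ with a grid of step $\Delta$. Hence $1/m\le\Delta\le4/m$.
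- **C.3** $w_i=K(u_i)$ for a log-concave $K:(-1,1)\to(0,1]$, which may depend on $p$ and $m$.
- **C.4** $A^{-1}\le K(u)/(1-u^2)^a\le A$ for an integer $0\le a\le p$.

Condition C.1 follows from A.1 and A.4 of SWH when the error densities at zero are bounded below. The uniform, triangular, Epanechnikov, biweight, tricube, cosine and truncated Gaussian kernels satisfy C.3 and C.4 with $a\le3$. We call them the usual kernels.

### 2.2 Local polynomial qMLE

With $\rho_\tau(t)=t\{\tau-1(t<0)\}$, define the log-likelihood ratio and the *excess* by
$$
L(q)=\sum_{i=1}^m w_i\bigl[\rho_\tau(\varepsilon_i)-\rho_\tau\{Y_i-q(u_i)\}\bigr],\qquad \mathcal L=\max_{q\in\mathcal P_p}L(q).
$$
Any maximizer $\tilde q$ is a qMLE, and $\tilde q(0)$ estimates $f(x)$. Call a polynomial *basic* if it passes through $p+1$ observations. The maximization is a linear program, so a basic maximizer exists. The confidence set $\{q:L(q)\ge\mathcal L-\mathfrak z\}$ of SWH covers $q^*$ exactly when $\mathcal L\le\mathfrak z$.

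Let $H$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal G=\{(w_iq(u_i))_{i\le m}:q\in\mathcal P_p\}$. The *leverages* are
$$
\lambda_i=H_{ii}=\max_{0\ne g\in\mathcal G}g_i^2/\|g\|_2^2\in(0,1],\qquad \sum_i\lambda_i=p+1 .
$$
The local sample size of SWH is $N=\min_i w_i^2/\lambda_i$. Our criterion uses
$$
\Sigma(t)=\sum_{i=1}^m\lambda_i\,e^{-t/\lambda_i}.
$$

### 2.3 Gross errors

Our lower bounds for the qMLE all use one family of i.i.d. errors. Let $Z_i$ have the asymmetric Laplace density $\tau(1-\tau)e^{-\rho_\tau(z)}$, which SWH use for calibration. Let $B_i$ be Bernoulli with a fixed mean $\eta\in(0,1)$. Take all these variables independent, and set
$$
\varepsilon_i=M^{B_i}Z_i,\qquad M\ge1. \tag{1}
$$
The density of $\varepsilon_i$ at zero is at least $(1-\eta)\tau(1-\tau)$. Its value at $t$, divided by its value at zero, lies in $[e^{-|t|},1]$. So (1) satisfies C.1, as well as A.1, A.3 and A.4 of SWH, with constants free of $M$.

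We say that the window *breaks down* if $\mathcal L\to\infty$ as $M\to\infty$. Write $\beta$ for the probability of this event, and put $\alpha=\eta\min(\tau,1-\tau)$. No finite critical value gives coverage above $1-\beta$ for all $M$. Also $\mathcal L\le\sum_i w_i|\tilde q(u_i)-q^*(u_i)|$, so under breakdown every qMLE leaves every bounded set.

Positive constants $c,C$ may change from line to line. They depend only on $\tau,\eta,\ell,\varrho$ and $A$. We write $\phi(t)=\min(t^2,|t|)$.

## 3 Applications

### 3.1 The bandwidth selector

The SWH procedure returns one of the qMLEs from a sequence of windows, and its output always lies in the confidence set of the smallest window. The next result shows that larger windows cannot repair a breakdown there.

**Theorem 3.1.** *Let the errors follow (1), let $x$ not be a design point, and fix $\mathfrak z<\infty$. For each $M$, let $q_M\in\mathcal P_p$ pass through $p+1$ observations of the whole sample and satisfy $L(q_M)\ge\mathcal L-\mathfrak z$. Then $|q_M(0)|\to\infty$ almost surely on the breakdown event.*

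This covers every basic qMLE. It also covers the SWH estimator computed from basic solutions with any fixed finite critical values.

### 3.2 Standard kernels

**Theorem 3.2.** *Suppose C.2–C.4 and $p\ge4$. For $y\ge1$ put*
$$
m^*=\frac{p^2}{a+1}\{y+\log(a+1)\}.
$$

*(i) If $m\ge Cm^*$ and C.1 holds, then with probability at least $1-2e^{-y}$ every qMLE satisfies*
$$
\mathcal L\le C(p+y),\qquad \phi\{\tilde q(0)-f(x)\}\le Cp(p+y)/m .
$$

*(ii) For every integer $b\in[a+1,p+1]$,*
$$
\beta\ge1-\exp\bigl(-cb\,e^{-Cmb/p^2}\bigr).
$$
*In particular, $\beta>2e^{-y}$ whenever $y\ge C$ and $m\le cm^*$.*

Above the threshold, a critical value of order $p+y$ works. Below it, no finite critical value does.

**Corollary 1.** *Fix a kernel satisfying C.3 and C.4. Consider a sequence of windows satisfying C.2, with $p\ge\max(4,a)$ and $x$ not a design point. Let $\tilde q$ be a basic qMLE.*

*If $m/p^2\to\infty$, then $\tilde q(0)$ is consistent uniformly under C.1. Otherwise $\tilde q(0)-f(x)$ is not even asymptotically bounded in probability uniformly over the laws (1). If $m/p^2\to0$, then $\beta\to1$.*

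For a fixed kernel of this type, Lemma 5 below gives $N\le C(1+m/p^2)$. For large $p$, the SWH condition $N\ge C(p+y)$ therefore requires $m\ge cp^2(p+y)$. For the excess, the correct order is $p^2y$. The choice $a=p$ lowers it to $p(y+\log p)$.

## 4 Finite sample theory

### 4.1 The leverage criterion

**Theorem 4.1.** *(i) Suppose C.1. For any design, any weights and any $y\ge1$, with probability at least $1-e^{-y}-C\Sigma(c)$ every qMLE satisfies*
$$
\mathcal L\le C(p+y),\qquad \sum_i\phi\bigl[w_i\{\tilde q(u_i)-q^*(u_i)\}\bigr]\le C(p+y).
$$

*(ii) Suppose C.2, C.3 and $p\ge4$. Then*
$$
1-e^{-\Sigma(C)}\le\beta\le C\,\Sigma(c).
$$
*The constants do not depend on the kernel.*

Since $\Sigma(c)\le(p+1)e^{-cN}$, part (i) needs only $N\ge C(y+\log p)$. It controls the excess and a truncated quadratic distance. We do not claim the untruncated bound of SWH under this weaker condition.

Part (i) uses standard empirical process tools. The main point is the converse in (ii), which is false for general regressors. With Gaussian regressors and $m$ a large multiple of $p$, the sum $\Sigma(C)$ is of order $p$, yet $L_1$ regression corrects a fixed fraction of gross errors (Candès and Tao, 2005).

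### 4.2 A barrier for all weights

**Theorem 4.2.** *For $p\ge2$, any $m>p$ distinct design points and any positive deterministic weights,*
$$
\beta\ge1-\exp\Bigl\{-\frac{p-1}{2}\,\alpha^{1+(m-1)/(p-1)}\Bigr\}.
$$
*Hence $\beta\to1$ if $p\to\infty$ and $m\le\gamma p\log p$ with a fixed $\gamma<1/\log(1/\alpha)$.*

Theorem 3.2 with $a=p$ shows that the order $p\log p$ is attained. Adding a bounded function to the loss does not change the breakdown event. So the bounds on $\beta$ also hold for Huber's loss (when $\tau=1/2$) and for the check loss smoothed by a compactly supported density.

### 4.3 A linear window suffices for another estimator

The following estimator balances residual signs, in the spirit of Davies and Kovac (2001) and Dümbgen and Johns (2004). It averages the imbalance over groups of intervals, and the groups grow logarithmically with their distance from the centre.

Put $\delta=e^{-17}/p$ and $I_l=[\sin(l\delta),\sin((l+1)\delta))$. For integers $|j|\le1+1.4/\delta$, let $n_j=\lceil\log(2+|j|)\rceil$. *Group $j$* consists of the intervals $I_l$ with $j\le l<j+4n_j$. All of them lie in $[-\sin1.5,\sin1.5]$. Let $S_l(q)$ be the average of $1\{Y_i\le q(u_i)\}-\tau$ over $u_i\in I_l$, and define
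$$
\|S\|_*=\max_j\frac1{4n_j}\sum_{l=j}^{j+4n_j-1}|S_l|,\qquad \check q\in\operatorname*{argmin}_{q\in\mathcal P_p}\|S(q)\|_* .
$$
The criterion takes finitely many values, so a minimizer exists.

**Theorem 4.3.** *Suppose C.1, C.2, $y\ge1$ and $m\ge Cpy$. With probability at least $1-e^{-y}$, every minimizer satisfies*
$$
|\check q(0)-f(x)|\le C\sqrt{py/m}.
$$
*For normal errors of unit variance, no estimator improves this bound by more than a constant factor uniformly in $q^*$.*

The constants are not optimized, and we give no efficient algorithm for $\check q$.

## 5 Appendix

All the fits are equivariant, so we take $q^*=0$ except in the two-point argument at the end.

### 5.1 Dominant sets and proof of Theorem 3.1

Call $S\subset\{1,\dots,m\}$ *dominant* if some $r\in\mathcal P_p$ satisfies
$$
\sum_{i\in S}w_i|r(u_i)|>\sum_{i\notin S}w_i|r(u_i)| .
$$
These are the sets used in the breakdown literature cited in Section 1.

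**Lemma 1.** *If $S_1,S_2,\dots$ are disjoint dominant sets, then $\beta\ge1-\exp(-\sum_j\alpha^{|S_j|})$.*

*Proof.* Let $S$ be dominant with polynomial $r$, and put
$$
D(r)=\sum_{i\in S}w_i\rho_\tau\{r(u_i)\}-\sum_{i\notin S}w_i\rho_\tau\{-r(u_i)\}.
$$
Since $\rho_\tau(t)+\rho_\tau(-t)=|t|$, we have $D(r)+D(-r)>0$. Choose the sign of $r$ so that $D(r)>0$.

With probability at least $\alpha^{|S|}$, every $i\in S$ has $B_i=1$, $Z_i\ne0$ and $Z_ir(u_i)\ge0$. On this event, pick $t>0$ with $t|r(u_i)|\le|Z_i|$ on $S$, and let $q=tMr$. The difference $\rho_\tau(\varepsilon_i)-\rho_\tau\{\varepsilon_i-q(u_i)\}$ equals $\rho_\tau\{q(u_i)\}$ on $S$. By subadditivity it is at least $-\rho_\tau\{-q(u_i)\}$ elsewhere. Hence $\mathcal L\ge tMD(r)\to\infty$. Disjoint sets give independent events, and the bound follows. ∎

*Proof of Theorem 3.1.* The polynomial through the observations in a set $J$ of size $p+1$ has the form $q_J^0+Mq_J^1$. Neither $q_J^0$ nor $q_J^1$ depends on $M$, and $q_J^1$ interpolates the values $B_iZ_i$.

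Under breakdown, $L(q_M)\to\infty$. Since $L(q)\le\sum_i w_i|q(u_i)|$, a set $J$ on which all $B_i$ vanish cannot define $q_M$ for large $M$. For any other $J$, we have $q_J^1(0)\neq0$ almost surely, because no Lagrange basis polynomial vanishes at $0$ and the $Z_i$ have a density. There are finitely many sets $J$, so $|q_M(0)|\to\infty$. ∎

### 5.2 Proof of Theorem 4.2

The next lemma is a discrete form of the classical argument with canonical points in $L_1$ approximation; compare Benyamini, Kroó and Pinkus (2012).

**Lemma 2.** *There are design points $z_1<\dots<z_p$ such that, for each $j<p$, the design points in $[z_j,z_{j+1}]$ form a dominant set.*

*Proof.* Minimize $\sum_iw_i|q(u_i)|$ over monic $q$ of degree $p$. This is an $L_1$ regression with $p$ free coefficients, so some minimizer $q$ vanishes at $p$ design points $z_1<\dots<z_p$.

Put $s(u)=(u-z_j)(u-z_{j+1})$ and $r=q/s$. The polynomial $q-tr=r(s-t)$ is also monic. For small $t>0$, minimality gives
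$$
\sum_{s(u_i)\le0}w_i|r(u_i)|\ge\sum_{s(u_i)>0}w_i|r(u_i)| .
$$
The left side is positive because $r(z_j)\ne0$. Now replace $r$ by $r(1-ts)\in\mathcal P_p$ with $t>0$ small. The left side does not decrease, and the right side strictly decreases unless it is zero. In both cases the inequality becomes strict. ∎

Let $\nu_j$ be the number of design points in $[z_j,z_{j+1}]$. Then $\sum_j(\nu_j-1)\le m-1$, and Jensen's inequality gives
$$
\sum_j\alpha^{\nu_j}\ge(p-1)\alpha^{1+(m-1)/(p-1)}.
$$
The even $j$ or the odd $j$ contribute at least half of this sum. Their intervals are disjoint, so Lemma 1 proves the theorem. ∎

### 5.3 Proof of Theorem 4.1(i)

In terms of $g=(w_iq(u_i))\in\mathcal G$,
$$
L(g)=\sum_i\{\rho_\tau(w_i\varepsilon_i)-\rho_\tau(w_i\varepsilon_i-g_i)\}.
$$
Each summand is concave and 1-Lipschitz in $g_i$, and vanishes at $g_i=0$. Put $\Phi(g)=\sum_i\phi(g_i)$ and $c_0=\ell\min(1,\varrho)/2$. By C.1 and $w_i\le1$,
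$$
\mathbb EL(g)=-\sum_i\int_0^{g_i}\{F_i(s/w_i)-\tau\}\,ds\le-c_0\Phi(g).
$$

For $R>0$, let $U=\sup\{|L(g)-\mathbb EL(g)|:g\in\mathcal G,\ \Phi(g)\le R\}$. Suppose $U<c_0R$. Then $L<0$ on $\{\Phi=R\}$, and concavity along rays gives $L<0$ on $\{\Phi\ge R\}$. So every maximizer has $\Phi<R$, and $\mathcal L\le U<c_0R$. It remains to bound $\mathbb P(U\ge c_0R)$.

Let $\sigma$ be a vector of independent uniform signs. We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). For a convex nondecreasing $\Psi\ge0$, 1-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$, and suprema over a bounded set, it states
$$
\mathbb E\Psi\Bigl(\tfrac12\sup_g\Bigl|\sum_i\sigma_i\psi_i(g_i)\Bigr|\Bigr)\le\mathbb E\Psi\bigl(\sup_g|\langle\sigma,g\rangle|\bigr).
$$
Combined with symmetrization, this gives $\mathbb E\Psi(U)\le\mathbb E\Psi(4\sup_g|\langle\sigma,g\rangle|)$. For $g\in\mathcal G$ with $\Phi(g)\le R$, split the coordinates according to whether $|g_i|\le1$. This yields
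$$
|\langle\sigma,g\rangle|=|\langle H\sigma,g\rangle|\le\sqrt R\,\|H\sigma\|_2+R\|H\sigma\|_\infty .
$$
Taking $\Psi(s)=\{2s/(c_0R)-1\}_+$, we obtain
$$
\mathbb P(U\ge c_0R)\le\mathbb E\Bigl(\frac{8\|H\sigma\|_2}{c_0\sqrt R}-\frac12\Bigr)_++\sum_i\mathbb E\Bigl(\frac{8|(H\sigma)_i|}{c_0}-\frac12\Bigr)_+ . \tag{2}
$$

With an independent standard normal vector $\xi$,
$$
\mathbb Ee^{\|H\sigma\|_2^2/4}=\mathbb Ee^{\langle H\xi,\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|H\xi\|_2^2/4}=2^{(p+1)/2}.
$$
Hoeffding's inequality gives $\mathbb P\{|(H\sigma)_i|>s\}\le2e^{-s^2/(2\lambda_i)}$. Integrate both tails, using $\int_{1/2}^\infty e^{-ts^2}ds\le e^{-t/4}/t$. For $R=C(p+y)$, the first term in (2) is at most $e^{-y}$. The $i$th term of the sum is at most $C\lambda_ie^{-c/\lambda_i}$. ∎

### 5.4 Proof of Theorem 4.1(ii)

The upper bound follows from part (i) by letting $M\to\infty$ and then $y\to\infty$. The lower bound rests on the next lemma, which turns large leverage into concentration in $L_1$.

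**Lemma 3.** *Suppose C.2, C.3 and $p\ge4$, and index the design points in increasing order. Let $D=10^4$. For every $i$, the set $S_i=\{j:|j-i|\le D/\lambda_i\}$ is dominant.*

*Proof.* Change variables affinely so that the design points are consecutive integers and $u_i=0$. Extend the weights by zero to a sequence $w(u)$ on $\mathbb Z$. All sums below run over integers.

Let $g=wq$, $q\in\mathcal P_p$, have the least $\ell_2$ norm subject to $g(0)=1$. Then $\sum g^2=k:=1/\lambda_i$, and
$$
\sum_u w(u)^2\,u\,q(u)\,r(u)=0\qquad\text{for all }r\in\mathcal P_{p-1}. \tag{3}
$$

*Step 1: the zeros of $q$.* Suppose that $uq(u)$ has fewer than $p$ sign changes on $\mathbb R$. Apply (3) with an $r$ whose zeros are exactly these points. All terms have one sign, so $uq(u)$ vanishes at all $m\ge p+1$ design points. It then has $p+1$ simple zeros, which is a contradiction.

So $uq(u)$ has at least $p$ sign changes. Its degree is at most $p+1$, and hence all its zeros are real and simple. Thus $q$ has at least $p-1\ge3$ real zeros. After a reflection if necessary, at least two are positive. Let $z_1<z_2$ be the two smallest positive zeros.

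*Step 2: the zero $z_1$ is close to the origin.* Let $\kappa$ be the least positive integer with $g(\kappa)\le1/8$. Then $\kappa\le64k$. We claim that $z_1\le4\kappa$. Suppose not, and put
$$
\bar q(u)=\frac{q(u)}{(1-u/z_1)(1-u/z_2)},\qquad \bar g=w\bar q .
$$
The polynomial $\bar q$ has only real zeros and is positive on $[0,z_2]$. Therefore $\bar g$ is a log-concave sequence there, with $\bar g(0)=1$. On $[0,\kappa]$ we have $0\le g\le\bar g\le2g$, so $\theta:=\bar g(\kappa)\le1/4$. Taking $r=u\bar q$ in (3) gives
$$
\sum_u u^2g(u)\bar g(u)=0. \tag{4}
$$
Only the terms with $z_1<u<z_2$ can be negative.

If $\theta=0$, then all design points lie below $\kappa$, and (4) has no negative term. So $q$ vanishes at the $m-1\ge p$ nonzero design points. These are then all its zeros, which contradicts $z_1>\kappa$.

If $\theta>0$, log-concavity gives $\bar g\ge\theta$ on $[0,\kappa]$ and $\bar g(u)\le\theta^{u/\kappa}$ on $[\kappa,z_2]$. The terms of (4) with $0\le u\le\kappa$ thus sum to at least $\theta^2\kappa^3/6$. On $(z_1,z_2)$ we have $|g(u)|\le\bar g(u)u/\kappa$. So the negative terms have total size at most
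$$
\theta^2\kappa^2\sum_{u>4\kappa}(u/\kappa)^3\,16^{1-u/\kappa}\le\theta^2\kappa^3\int_4^\infty s^3\,16^{1-s}\,ds<\theta^2\kappa^3/6 .
$$
This contradicts (4) and proves the claim.

*Step 3: dividing out the zero.* Let $r=q/(z_1-u)\in\mathcal P_p$. By Step 2,
$$
\sum_{0\le u<\kappa}w|r|\ge\kappa\cdot\frac18\cdot\frac1{4\kappa}=\frac1{32}.
$$
Put $R=\lfloor Dk\rfloor$, so that $R\ge8\kappa\ge2z_1$. By the Cauchy–Schwarz inequality,
$$
\sum_{|u|>R}w|r|\le2\sum_{|u|>R}\frac{|g(u)|}{|u|}\le\sqrt{8k/R}<\frac1{32}.
$$
Hence $S_i$ is dominant. ∎

Write $k_i=1/\lambda_i\ge1$, so that $|S_i|\le3Dk_i$. Go through the indices in order of increasing $k_i$, and keep $i$ if $S_i$ is disjoint from all sets kept earlier. Every $i$ can then be assigned to a kept $j$ with $k_j\le k_i$ and $|i-j|\le2Dk_i$. For such a pair, $k_i\ge k_j/2+|i-j|/(4D)$. Since $\alpha\le1/2$,
$$
\sum_{i\text{ assigned to }j}\alpha^{8Dk_i}\le\alpha^{4Dk_j}\sum_{l\in\mathbb Z}\alpha^{2|l|}\le\alpha^{3Dk_j}\le\alpha^{|S_j|}.
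$$
Lemma 1 now gives $\beta\ge1-\exp(-\sum_i\alpha^{8D/\lambda_i})\ge1-e^{-\Sigma(C)}$, with $C=8D\log(1/\alpha)$. ∎

### 5.5 Proof of Theorem 3.2 and Corollary 1

We use Bernstein's inequality: a trigonometric polynomial $T$ of degree at most $d$ satisfies $\|T^{(k)}\|_\infty\le d^k\|T\|_\infty$.

**Lemma 4.** *Suppose C.2–C.4 and $m\ge Cp^2/(a+1)$. Then, for all $i$ and all $r\in\mathcal P_p$,*
$$
\frac1{\lambda_i}\ge c\,m\Bigl(\frac{a+1}{p^2}+\frac{\sqrt{1-u_i^2}}{p}\Bigr),\qquad \phi\{r(0)\}\le\frac{Cp}{m}\sum_i\phi\{w_ir(u_i)\}.
$$

*Proof.* By C.4 we may take $K(u)=(1-u^2)^a$. Let $r\neq0$, $g_i=w_ir(u_i)$ and $G(t)=r(\cos t)\sin^{2a}t$. Let $T$ be any of $G$, $G^2\sin t$ and $G\sin t$. Then $T$ has degree at most $d=7p$ and vanishes to order at least $2a$ at $0$ and $\pi$.

The function $|T|$ is even, so it attains its maximum at some $t^*\in[0,\pi]$. By symmetry we may assume $t^*\le\pi/2$. If $a\geq1$, Taylor's formula and Bernstein's inequality give $1\le(dt^*)^{2a}/(2a)!$. In all cases, therefore, $dt^*\ge2a/e$.

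On $J=[t^*,t^*+1/(2d)]$ we have $|T|\ge\|T\|_\infty/2$. Also $s:=\max_J\sin t\ge c(a+1)/p$. By concavity of the sine, the interval $\cos J$ has length at least $s/(4d)$. By the assumption on $m$, it contains at least $cms/p$ design points. The three choices of $T$ now give
$$
\|g\|_2^2\ge\frac{cm(a+1)}{p^2}\|G\|_\infty^2,\qquad \|g\|_2^2\ge\frac{cm}{p}\|G^2\sin t\|_\infty,
$$
$$
\sum_i\phi(g_i)\ge\frac{cms}{p}\,\phi\Bigl(\frac{r(0)}{2s}\Bigr)\ge\frac{cm}{4p}\,\phi\{r(0)\}.
$$
The first two inequalities bound $\lambda_i$, and the third is the remaining claim. ∎

**Lemma 5.** *Suppose C.2–C.4. For every integer $b\in[a+1,p+1]$ there is an index set $E$ with*
$$
|E|\le C(b+mb^2/p^2),\qquad \sum_{i\in E}\lambda_i\ge b/2 .
$$

*Proof.* Let $k=\lfloor\min\{p/(3b),\sqrt{m/(16b)}\}\rfloor$. If $k=0$, the whole window serves as $E$. Otherwise put $\omega=k^{-2}$, so that $16b\le m\omega\le C(b+mb^2/p^2)$. Write $v=1-u$.

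Define the Fejér polynomial $P\in\mathcal P_{k-1}$ by $P(\cos t)=\sin^2(kt/2)/\{k\sin(t/2)\}^2$. It satisfies $0\le P\le2\omega/v$ on $(-1,1)$, and $P\ge1/2$ for $0\le v\le\omega$. The functions $g=KP^{3b}r$ with $r\in\mathcal P_{b-1}$ give a subspace of $\mathcal G$ of dimension $b$. We show that they concentrate near $u=1$.

At least $m\omega/16\ge b$ design points have $v_i\in[\omega/2,\omega]$. From them form $l\ge m\omega/(32b)$ disjoint arithmetic progressions, each with $b$ points and step $l\Delta\ge\omega/(32b)$. For $v\ge\omega$, Lagrange interpolation on one progression $Q$ gives
$$
|r(u)|\le\frac{\{2v/(l\Delta)\}^{b-1}}{(b-1)!}\max_Q|r|\le(64e\,v/\omega)^b\max_Q|r| .
$$
For $u'\in Q$ we also have $K(u)/K(u')\le A^2(4v/\omega)^b$ and $P(u)/P(u')\le4\omega/v$. Hence $|g(u)|\le(C_1\omega/v)^b\max_Q|g|$, where $C_1\geq1$ depends only on $A$. Squaring and averaging over the progressions gives
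$$
g(u)^2\le(C_1\omega/v)^{2b}\,\|g\|_2^2/l .
$$

Let $C_2=128C_1^2$ and $E=\{i:v_i\le C_2\omega\}$, so that $|E|\le1+C_2m\omega$. Since $\sum_{v_i>V}(V/v_i)^2\le1+mV$ for every $V>0$,
$$
\sum_{i\notin E}g_i^2\le64\,b\,C_2(C_1/C_2)^{2b}\|g\|_2^2\le\|g\|_2^2/2 .
$$
Summing over an orthonormal basis of the subspace gives $\sum_{i\in E}\lambda_i\ge b/2$. ∎

*Proof of Theorem 3.2.* (i) Put $b=a+1$. If $j$ design points lie between $u_i$ and the nearer end of the window, then $1-u_i^2\ge j/m$. By Lemma 4, for some $c'>0$,
$$
\Sigma(c)\le2e^{-c'mb/p^2}\sum_{j\ge0}e^{-c'\sqrt{jm}/p}\le C(1+p^2/m)e^{-c'mb/p^2}\le Cb\,e^{-c'mb/p^2}.
$$
When $m$ is a large enough multiple of $m^*$, the term $C\Sigma(c)$ in Theorem 4.1(i) is at most $e^{-y}$. That theorem and the second bound of Lemma 4 give the claim.

(ii) Let $E$ be as in Lemma 5 and put $\Lambda=\sum_{i\in E}\lambda_i$. Jensen's inequality with weights $\lambda_i/\Lambda$ gives
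$$
\Sigma(t)\ge\Lambda e^{-t|E|/\Lambda}\ge\tfrac b2\exp\{-Ct(1+mb/p^2)\}.
$$
Theorem 4.1(ii) yields the bound on $\beta$. For $b=a+1$ and $m$ a small enough multiple of $m^*$, it gives $\beta\ge1-\exp(-ce^{-y/2})$. This exceeds $2e^{-y}$ when $y\ge C$. ∎

*Proof of Corollary 1.* If $m/p^2\to\infty$, apply part (i) with $y=\sqrt m/p$. Otherwise, part (ii) with $b=a+1$ keeps $\beta$ away from zero along a subsequence, and Theorem 3.1 applies. If $m/p^2\to0$, take $b=\lfloor p^2/m\rfloor$. ∎

### 5.6 Proof of Theorem 4.3

**Lemma 6.** *Let $r\in\mathcal P_p$. Suppose that in every group at least half of the intervals contain a point where $|r|\le1$. Then $|r(0)|\le C_0$ for an absolute constant $C_0$.*

*Proof.* Assume $r\ne0$. The trigonometric polynomial $T(t)=r(\sin t)\cos^{2p}t$ has degree at most $3p$. Let $W(z)=|1-\mathrm ipz|^4$ and $\mu=\max_{\mathbb R}|T|/W$. Since $T$ is a function of $\sin t$, the maximum is attained at some $t^*$ with $|t^*|\le\pi/2$.

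Suppose $|t^*|\ge1.4$. Then $|T(t^*)|\ge(2.8/\pi)^4\|T\|_\infty>0.6\|T\|_\infty$. But $T$ vanishes to order at least $2p$ at $\pm\pi/2$, so Taylor's formula and Bernstein's inequality give
$$
|T(t^*)|\le\{1.5e(\pi/2-1.4)\}^{2p}\|T\|_\infty<0.5\|T\|_\infty .
$$
Hence $|t^*|<1.4$. Put $j=\lfloor t^*/\delta\rfloor$ and $k=n_j$.

The function $T(z)e^{3\mathrm ipz}/(1-\mathrm ipz)^4$ is analytic in the upper half-plane and tends to zero at infinity there. By the maximum principle its modulus is at most $\mu$. Since $|T(\bar z)|=|T(z)|$, it follows that
$$
|T(z)|\le(1+2k)^4e^{6k}|T(t^*)|\le e^{14k}|T(t^*)|\qquad\text{for }|z-t^*|\le2k/p .
$$
Cauchy's estimate then gives $|T^{(k)}(t)|/k!\le(p/k)^ke^{14k}|T(t^*)|$ for $|t-t^*|\le k/p$.

In group $j$, choose $k$ intervals whose indices have the same parity and which each contain a point with $|r|\le1$. In the variable $t$, this gives $k$ nodes at which $|T|\le1$. They are at least $\delta$ apart and lie within $4k\delta$ of $t^*$. Lagrange interpolation with remainder yields
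$$
|T(t^*)|\le\frac{(8k)^{k-1}}{(k-1)!}+(4p\delta e^{14})^k|T(t^*)|\le e^{4k}+\tfrac12|T(t^*)| .
$$
Finally, $e^{4k}\le e^4(2+|j|)^4\le CW(t^*)$ with an absolute constant $C$. So $|r(0)|\le\mu\le2C$. ∎

*The upper bound.* Since $m\ge Cp$, every interval in use contains at least $m_0\geq cm/p$ design points. Put $\nu=\sqrt{y/m_0}$. For a constant polynomial $s$, let $\zeta(s)=S(s)-\mathbb ES(s)$.

The average of $|\zeta_l(s)|$ over group $j$ has mean at most $1/(2\sqrt{m_0})\le\nu$. By the bounded differences inequality, it exceeds $2\nu$ with probability at most $e^{-8n_jy}$. Summing over $j$,
$$
\mathbb P\{\|\zeta(s)\|_*>2\nu\}\le\sum_{j\in\mathbb Z}(2+|j|)^{-8y}\le e^{-y}/3 .
$$
Let $t=13\nu/\ell$, which is at most $\varrho$ because $m\ge Cpy$. With probability at least $1-e^{-y}$, we have $\|\zeta(s)\|_*\le2\nu$ for each $s\in\{-t,0,t\}$. We work on this event.

Suppose $|\check q(0)|>C_0t$. By Lemma 6 applied to $\check q/t$, there is a group in which more than half of the intervals have $\check q>t$ throughout or $\check q<-t$ throughout. On each such interval, monotonicity and C.1 give
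$$
|S_l(\check q)|\ge\ell t-|\zeta_l(t)|-|\zeta_l(-t)|.
$$
Since $S(0)=\zeta(0)$, we obtain
$$
\|S(\check q)\|_*\ge\ell t/2-4\nu>2\nu\ge\|S(0)\|_* .
$$
This contradicts minimality. Hence $|\check q(0)|\le C_0t\le C\sqrt{py/m}$.

*Optimality.* Let $k$ be the odd number in $\{p,p+1\}$, and put $r(u)=\sin(k\arcsin u)/(ku)\in\mathcal P_p$. Then $r(0)=1$ and $|r(u)|\le\min\{1,1/(k|u|)\}$, so $\sum_ir(u_i)^2\le Cm/p$.

Consider the window data under $q^*=\pm c\sqrt{py/m}\,r$ with normal errors of unit variance. Every test between the two laws has an error probability of at least $\mathbb P\{\mathcal N(0,1)>c\sqrt{Cy}\}$. For small $c$, this exceeds $e^{-y}$ for all $y\ge1$. So, under one of the two laws, any estimator based on the window has error at least $c\sqrt{py/m}$ with probability greater than $e^{-y}$. ∎
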